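\documentclass[12pt, draftclsnofoot, onecolumn, romanappendices]{IEEEtran}

\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{objective*}{Objective}

\newcommand{\mb}{\mathbf}
\newcommand{\uf}{\mb{f}}
\newcommand{\ug}{\mb{g}}
\newcommand{\uh}{\mb{h}}
\newcommand{\ue}{\mb{e}}
\newcommand{\up}{\mb{p}}
\newcommand{\uy}{\mb{y}}
\newcommand{\uz}{\mb{z}}
\newcommand{\dd}{\mathrm{d}}

\title{An Elementary Proof of the Stabile Property in \\ CDF Evaluation for the Largest Eigenvalue of \\ a Complex Noncentral Wishart Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cumulative distribution function (CDF) of the largest eigenvalue of a complex noncentral Wishart matrix is a determinant of hypergeometric integrals. Danufane, Ohara, Takayama, and Siriteanu evaluate these integrals by solving a $3$-dimensional system of differential equations. Their main theorem states that, for positive noncentrality eigenvalues, this system is \emph{stabile}, i.e., no solution outgrows the desired one. Their proof is a sketch that rests on the local theory of irregular singular points and on a saddle-point estimate. Herein, we give a complete proof that consists of differentiating one sum of two squares. It uses no asymptotic formula for any special function. We also obtain by hand their $4$-dimensional Pfaffian system, the growth properties of its solutions, and the gauge transformation that links the two systems. In doing so, we correct two misprinted coefficients and show that one system reported as not stabile is in fact stabile.
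\end{abstract}

\section{Introduction}

\subsection{Background and Model}

Consider a multiple-input multiple-output (MIMO) link whose $N_{\text{R}} \times N_{\text{T}}$ channel matrix $\mb{H}$ has independent complex Gaussian elements of equal variance and nonzero mean, i.e., uncorrelated Rician fading. Then $\mb{H}^{\sf H}\mb{H}$ is a complex noncentral Wishart matrix. With maximal-ratio combining (MRC), the link is in outage when the largest eigenvalue of this matrix falls below a threshold. Kang and Alouini~\cite{KA} wrote the cumulative distribution function (CDF) of that eigenvalue as a determinant of integrals $H^k_n(x,\lambda)$, where $x$ is the threshold and $\lambda>0$ is an eigenvalue of the noncentrality matrix.

The holonomic gradient method (HGM)~\cite{Nakayama,Hashiguchi} evaluates such an integral by solving numerically a linear ordinary differential equation (LODE) that it satisfies. An error in the initial condition excites the other solutions of the LODE. Hence, one needs to know that none of them outgrows the desired solution.

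\subsection{Previous Work and Its Limitations}

Danufane \emph{et al.}~\cite{DOTS} call a LODE with this property \emph{stabile}. Their main theorem, on which their CDF computations rest, gives a $3$-dimensional LODE system for $H^k_n$ and asserts that it is stabile~\cite[Ths.~4,~5]{DOTS}. The proof sketched in~\cite[App.~II-C]{DOTS} has two ingredients. First, all solutions are bounded from above by inspecting the eigenvalues of the coefficient matrix and invoking the local theory of LODEs. Second, the desired solution is estimated with a saddle-point formula~\cite[Lemma~1]{DOTS}, which is stated without proof. The first step needs more than the sketch supplies, because eigenvalues with nonpositive real parts do not by themselves imply bounded solutions; see Remark~\ref{rem:zero}.

The same paper derives a $4$-dimensional Pfaffian system for $H^k_n$ from a double series and two Gr\"obner bases computed by machine~\cite[Th.~2]{DOTS}. It studies the growth of the solutions with formal expansions computed in Maple~\cite[Th.~3]{DOTS}. Two theorems on gauge transformations~\cite[Ths.~6,~7]{DOTS} appear without proof.

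Earlier, Vidunas and Takemura had found an inhomogeneous Kummer equation for $H^k_n$~\cite[Eq.~(34)]{VT}, which is the starting point of our Section~\ref{sec:four}. Later, Takayama~\cite{Takayama} and Takayama \emph{et al.}~\cite{TYZ} developed numerical remedies for LODEs that are not stabile, with $H^k_n$ as a test case. We are not aware of another published proof of the main theorem of~\cite{DOTS}.

\subsection{Alternative Proof by a Monotone Sum of Squares}

Let $(y_1,y_2,y_3)^{\sf T}$ be any real solution of the $3$-dimensional system, whose variable is $\varphi=\sqrt{x}$ and whose parameter is $\psi=\sqrt{\lambda}$. With $\nu=n-\frac12$, we shall see that
\begin{equation}
\label{eq:key}
\frac{\dd}{\dd\varphi}\Big\{\varphi\big[(\nu y_2)^2+(\nu y_2+y_3)^2\big]\Big\}
=-2(n-1)\,y_3^2-2(4\varphi\psi-1)(\nu y_2+y_3)^2 .
\end{equation}
For $n\ge1$ and $\psi>0$, the right side is eventually nonpositive. Thus, $y_2$ and $y_3$ tend to zero, and $y_1$, which is an integral of $y_2$ against a rapidly decaying weight, converges. The desired solution has a nonzero limit because $H^k_n$ is positive and increasing. This is the entire argument.

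Monotone quadratic forms are a classical device, associated with Lyapunov and, for second-order LODEs, with Sonin and P\'olya~\cite[Sec.~7.31]{Szego}. What we add is the particular form in~(\ref{eq:key}). It replaces both ingredients of the sketch in~\cite{DOTS}. It also avoids the large-argument expansions of modified Bessel functions, with which that sketch could otherwise be completed.

\subsection{Contribution: Complete Proofs by Hand}

Throughout, $n\ge1$ and $k\ge0$ are integers. Our results are the following.
\begin{enumerate}
\item We prove the main theorem of~\cite{DOTS} for all $\lambda>0$ (Theorem~\ref{th:main}). We also settle the boundary value $\lambda=0$, where the system is stabile if and only if $n\ge2$.
\item For $\lambda>0$, we show that suitably measured relative errors in the initial condition are never amplified by exact integration of this system (Theorem~\ref{th:error}).
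\item For $x,\lambda>0$, we reprove~\cite[Ths.~2,~3,~6]{DOTS} without computer algebra (Theorems~\ref{th:pfaff}--\ref{th:gauge}). Two corrections are necessary: two coefficients in~\cite[Th.~2]{DOTS} are misprinted, and the $4$-dimensional system w.r.t.~$x$ is stabile, contrary to~\cite[Ths.~3,~6]{DOTS}.
\item We note that a precise version of the general reduction in~\cite[Th.~7]{DOTS} follows from Perron's triangularization (Theorem~\ref{th:general}). This construction solves an initial value problem, so it is not a symbolic algorithm.
\end{enumerate}
The first item does not depend on the others. No result of~\cite{DOTS} is used in any proof.

\subsection{Notation}
\begin{itemize}
\item Boldface lowercase and uppercase letters denote vectors and matrices; $y_i$ is the $i$th element of $\uy$; $\|\cdot\|$ is the Euclidean norm; $\cdot^{\sf T}$ and $\cdot^{\sf H}$ denote the transpose and the conjugate transpose.
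\item $\theta_x=x\frac{\partial}{\partial x}$, and likewise for other variables. Operators act on everything to their right.
\item $(n)_p=n(n+1)\cdots(n+p-1)$, with $(n)_0=1$.
\item We abbreviate $a=k+1$, $m=n-1$, $\varphi=\sqrt{x}$, $\psi=\sqrt{\lambda}$, $\tau=\varphi\psi$, and $\rho=\varphi^{2(k+1)}e^{-\varphi^2+2\varphi\psi}$. Thus, $\theta_\varphi=2\theta_x$ and $x\lambda=\tau^2$.
\end{itemize}

\subsection{Paper Organization}
Section~\ref{sec:cdf} recalls the CDF expression. Section~\ref{sec:three} states the main theorem and the error bound, which are proved in Appendix~\ref{app:three}. Section~\ref{sec:four} treats the $4$-dimensional system and gauge transformations, with proofs in Appendix~\ref{app:four}.

\section{CDF of Largest Eigenvalue and Its Determinant Elements}
\label{sec:cdf}

Let $F(z)={}_0F_1(;n;z)=\sum_{p\ge0}z^p/[(n)_p\,p!]$. This entire function is positive for $z\ge0$, and comparing coefficients gives
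\begin{equation}
\label{eq:F}
\theta_z(\theta_z+n-1)F=zF .
\end{equation}
The object of this paper is the integral
\begin{equation}
\label{eq:H}
H=H^k_n(x,\lambda)=\int_0^x \xi^k e^{-\xi}F(\lambda\xi)\,\dd\xi .
\end{equation}

It arises as follows. Let $s=\min(N_{\text{T}},N_{\text{R}})$ and $t=\max(N_{\text{T}},N_{\text{R}})$, and scale the elements of $\mb{H}$ to unit variance. Suppose that the noncentrality matrix has $s$ distinct positive eigenvalues $\lambda_1,\ldots,\lambda_s$. Then the largest eigenvalue $\phi_s$ of $\mb{H}^{\sf H}\mb{H}$ satisfies~\cite{KA}
\begin{equation}
\label{eq:cdf}
\Pr(\phi_s\le x)=\frac{e^{-(\lambda_1+\cdots+\lambda_s)}}{[(t-s)!]^s\prod_{i<j}(\lambda_i-\lambda_j)}\,
\det\big[H^{t-i}_{t-s+1}(x,\lambda_j)\big]_{i,j=1}^{s}.
\end{equation}
This formula serves only as motivation below.

\begin{objective*}
Using only~(\ref{eq:F}), (\ref{eq:H}), and elementary calculus, we seek to derive the LODEs of~\cite{DOTS} and to decide which of them are stabile.
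\end{objective*}

\section{Stabile LODE System for $H^k_n(x,\lambda)$}
\label{sec:three}

\subsection{LODE Stabile for Its Solution}

\begin{definition}
\label{def:stabile}
A LODE, or LODE system, is \emph{stabile} for its solution $\uf$ if every solution $\uy$ satisfies $\|\uy\|=\mathcal{O}(\|\uf\|)$ as the independent variable tends to $+\infty$.
\end{definition}

\begin{remark}
In~\cite[Def.~5]{DOTS}, the condition is worded as $\lim\|\uy\|/\|\uf\|<\infty$ for the dominant member $\uy$ of a basis of solutions. For each LODE satisfied by $H$ below, we show either that this ratio has a finite limit for every solution, or that it tends to infinity for some solution. Hence, our conclusions on these LODEs hold in that wording too.
\end{remark}

\subsection{The $3$-Dimensional System and the Main Theorem}

Fix $\psi\ge0$ and, following~\cite{DOTS}, define
\begin{equation}
v(\varphi)=e^{-2\varphi\psi}F(\varphi^2\psi^2),\qquad
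\ug(\varphi)=\big(H^k_n(\varphi^2,\psi^2),\; v,\; \theta_\varphi v\big)^{\sf T}.
\end{equation}

\begin{theorem}[Main theorem; cf.~{\cite[Ths.~4,~5]{DOTS}}]
\label{th:main}
Let $n\ge1$, $k\ge0$, and $\psi\ge0$. The vector $\ug$ is a solution, for $\varphi>0$, of
\begin{equation}
\label{eq:three}
\frac{\dd\uy}{\dd\varphi}=\frac1\varphi
\begin{pmatrix}
0 & 2e^{-\varphi^2+2\varphi\psi}\varphi^{2(k+1)} & 0\\
0 & 0 & 1\\
0 & -2(2n-1)\varphi\psi & -[4\varphi\psi+2(n-1)]
\end{pmatrix}\uy .
\end{equation}
If $\psi>0$, then every solution has a finite limit as $\varphi\to\infty$, and the limit of $\ug$ is nonzero. Consequently, (\ref{eq:three}) is stabile for $\ug$. The same holds for $\psi=0$ and $n\ge2$. For $\psi=0$ and $n=1$, the system is not stabile for $\ug$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:main}; it amounts to checking identity~(\ref{eq:key}).
\end{IEEEproof}

\begin{remark}
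\label{rem:zero}
The exception $(\psi,n)=(0,1)$ lies outside the setting of~\cite{DOTS}, where $\lambda>0$. In that case, all eigenvalues of the matrix in~(\ref{eq:three}) vanish, and yet there is a solution with $y_2=\log\varphi$. Thus, the signs of the real parts of the eigenvalues cannot decide the matter.
\end{remark}

\subsection{Propagation of Initial-Condition Errors}

The stabile property concerns only the limit $\varphi\to\infty$. The next bound holds along the whole integration path and does not depend on $n$, $k$, or $\psi$. For a solution $\uy$ of~(\ref{eq:three}), let
\begin{equation}
\label{eq:z}
\uz[\uy]=\big(y_1,\; e^{2\tau}y_2,\; \varphi^{2m}e^{2\tau}(y_3+2\tau y_2)\big)^{\sf T}.
\end{equation}
For $\psi>0$, all elements of $\uz[\ug]=\big(H,\,F(\tau^2),\,\varphi^{2m}\theta_\varphi F(\tau^2)\big)^{\sf T}$ are positive.

\begin{theorem}
\label{th:error}
Let $\psi>0$ and let $\uy$ solve~(\ref{eq:three}). If $|\uz[\uy]-\uz[\ug]|\le\varepsilon\,\uz[\ug]$ holds elementwise at some $\varphi_0>0$, then it holds for all $\varphi\ge\varphi_0$. In particular, $|y_1-H|\le\varepsilon H$ for all $\varphi\ge\varphi_0$.
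\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:error}; it is the linear case of Kamke's comparison argument~\cite{Kamke}.
\end{IEEEproof}

The bound does not cover discretization errors, or cancellation in the determinant~(\ref{eq:cdf}).

\section{The $4$-Dimensional System for $H^k_n(x,\lambda)$ Without Computer Algebra}
\label{sec:four}

\subsection{Differential Equations and Pfaffian System}

In this section, $x,\lambda>0$. Define the operators
\begin{equation}
D=\theta_x+x-a,\qquad
B=\theta_\lambda(\theta_\lambda+m)-x\lambda,\qquad
L=\theta_\lambda+a-\lambda^{-1}\theta_\lambda(\theta_\lambda+m).
\end{equation}
Here, $B$ is of Bessel type and $-L$ is Kummer's operator. From $\theta_\lambda\lambda=\lambda(\theta_\lambda+1)$ we get
\begin{align}
-\lambda BL&=\theta_\lambda(\theta_\lambda-1)(\theta_\lambda+m)(\theta_\lambda+m-1)
-\lambda\theta_\lambda(\theta_\lambda+m)(\theta_\lambda+a+x)+x\lambda^2(\theta_\lambda+a)\nonumber\\
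&=\theta_\lambda^4+b_3\theta_\lambda^3+b_2\theta_\lambda^2+b_1\theta_\lambda+b_0,
\label{eq:factor}
\end{align}
with the $b_j$ shown in Table~\ref{tab:coef}. The table also defines the row vectors $\up_0,\ldots,\up_3$.

\begin{table}[h]
\centering
\caption{Rows of $x\lambda\mb{P}$ and coefficients in $\mb{Q}$, with $a=k+1$ and $m=n-1$}
\label{tab:coef}
\begin{tabular}{c|l|l}
$j$ & $\up_j$ & $b_j$\\ \hline
0 & $(a\lambda,\ \lambda-m,\ -1,\ 0)$ & $ax\lambda^2$\\
1 & $(0,\ a\lambda+m,\ \lambda-m+1,\ -1)$ & $x\lambda^2-m(x+a)\lambda-m(m-1)$\\
2 & $x\lambda\up_0-m\up_1$ & $n^2-5n+5-(x+k+n)\lambda$\\
3 & $x\lambda(\up_0+\up_1)-m\up_2$ & $-\lambda+2n-4$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}[cf.~{\cite[Th.~2]{DOTS}}]
\label{th:pfaff}
The function $H$ is holonomic, i.e., it satisfies a LODE with polynomial coefficients in each variable, namely
\begin{align}
[D(D+m)-x\lambda]\,\theta_x H&=0,\label{eq:odex}\\
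\big[\theta_\lambda^4+b_3\theta_\lambda^3+b_2\theta_\lambda^2+b_1\theta_\lambda+b_0\big]H&=0.\label{eq:odel}
\end{align}
The vector $\uf_H=(H,\theta_\lambda H,\theta_\lambda^2H,\theta_\lambda^3H)^{\sf T}$ is a solution of
\begin{align}
\frac{\partial\uf}{\partial x}&=\mb{P}\uf, &
\mb{P}&=\frac1{x\lambda}\big(\up_0^{\sf T},\up_1^{\sf T},\up_2^{\sf T},\up_3^{\sf T}\big)^{\sf T},\label{eq:P}\\
\frac{\partial\uf}{\partial\lambda}&=\mb{Q}\uf, &
\mb{Q}&=\frac1\lambda\begin{pmatrix}0&1&0&0\\0&0&1&0\\0&0&0&1\\-b_0&-b_1&-b_2&-b_3\end{pmatrix}.\label{eq:Q}
\end{align}
This pair is a Pfaffian system, i.e., $\partial\mb{P}/\partial\lambda+\mb{P}\mb{Q}=\partial\mb{Q}/\partial x+\mb{Q}\mb{P}$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:pfaff}; it rederives the equation $LH=\theta_xH$ of~\cite[Eq.~(34)]{VT} and then applies $B$.
\end{IEEEproof}

\begin{remark}
LODE~(\ref{eq:odex}), the matrix $\mb{P}$, and the coefficients $b_1$, $b_2$ agree with~\cite[Eq.~(15), Table~I]{DOTS}. That table prints $b_3=\lambda+2n-4$ and $b_0=(k\lambda+1)x\lambda$. The printed operator exceeds~(\ref{eq:factor}) by $2\lambda\theta_\lambda^3+x\lambda(1-\lambda)$. It therefore maps $H$ to $x\lambda H(x,0)+\mathcal{O}(\lambda^2)$ as $\lambda\to0$, which is not zero. Thus, the correction is needed.
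\end{remark}

\subsection{Which of These LODEs Are Stabile}

\begin{theorem}[cf.~{\cite[Th.~3]{DOTS}}]
\label{th:which}
For fixed $x>0$ and $\lambda\to\infty$, LODE~(\ref{eq:odel}) is not stabile for $H$, and system~(\ref{eq:Q}) is not stabile for $\uf_H$. For fixed $\lambda>0$ and $x\to\infty$, LODE~(\ref{eq:odex}) is stabile for $H$, and system~(\ref{eq:P}) is stabile for $\uf_H$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:which}; the right factor $L$ in~(\ref{eq:factor}) supplies a solution that outgrows $H$.
\end{IEEEproof}

\begin{remark}
System~(\ref{eq:P}) is declared not stabile in~\cite[Ths.~3,~6]{DOTS}. That assertion is incorrect: every solution of~(\ref{eq:P}) converges as $x\to\infty$, and the limit of $\uf_H$ is nonzero.
\end{remark}

\subsection{Gauge Transformation-Based Deduction of Stabile LODEs}

As in~\cite[Def.~6]{DOTS}, a \emph{gauge transformation} is a substitution $\uf=\mb{G}\uh$, where $\mb{G}$ is any differentiable and invertible matrix function.

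\begin{theorem}[cf.~{\cite[Th.~6]{DOTS}}]
\label{th:gauge}
Fix $\lambda>0$ and let $x=\varphi^2$. The relations
\begin{equation}
\label{eq:gauge}
f_2=y_0,\qquad f_1=y_1,\qquad \up_0\uf=\lambda\rho\,y_2,\qquad \up_1\uf=\lambda\rho\,\big(\tau y_2+\tfrac12y_3\big)
\end{equation}
define a gauge transformation that turns~(\ref{eq:P}) into a block upper triangular system for $(y_0,y_1,y_2,y_3)^{\sf T}$. Its first row is $\theta_\varphi y_0=\rho\,(2\tau y_2+y_3)$, and its lower diagonal block is~(\ref{eq:three}). For $\uf=\uf_H$, we have $(y_1,y_2,y_3)^{\sf T}=\ug$.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:gauge}.
\end{IEEEproof}

The general statement~\cite[Th.~7]{DOTS} does not specify which operations its algorithm may use. We prove the following version.

\begin{theorem}
\label{th:general}
Suppose that an $N$-dimensional LODE system with continuous coefficients on $[x_0,\infty)$ is not stabile for its solution $\uf\ne\mb{0}$. Let $W$ be a $d$-dimensional space of solutions that contains $\uf$ and whose members are all $\mathcal{O}(\|\uf\|)$; the span of $\uf$ always qualifies. Then $d<N$, and there is a unitary gauge transformation $\mb{G}$ such that the transformed system is upper triangular, $\mb{G}^{-1}\uf=(\uh^{\sf T},\mb{0})^{\sf T}$ with $\uh$ of dimension $d$, and the leading $d\times d$ block is stabile for $\uh$. Given the initial values of a basis of $W$, matrix $\mb{G}$ is obtained by solving one linear initial value problem and applying the Gram--Schmidt process.
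\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:general}; the construction is due to Perron~\cite{Perron}.
\end{IEEEproof}

\begin{remark}
Because this construction integrates the original system, it is not by itself a numerical remedy. A closed-form $\mb{G}$ does not exist in general. For instance, the system for the Airy equation $u''=xu$ is not stabile for its decaying solution. A triangularizing $\mb{G}$ with Liouvillian entries, i.e., entries built from rational functions by algebraic operations, exponentials, and indefinite integrals, would yield a nonzero Liouvillian solution. The Airy equation has none~\cite{Kaplansky}.
\end{remark}

\section{Summary and Conclusions}

For $\lambda>0$, the LODE system used in~\cite{DOTS} to evaluate the MRC outage probability is stabile because one sum of two squares is eventually monotone. The same fact shows that the $4$-dimensional system w.r.t.~$x$ is stabile. The LODE w.r.t.~$\lambda$ is the product of a Bessel-type operator and Kummer's operator, and the latter factor is the reason why it is not stabile. None of these proofs needs local theory at infinity, saddle points, or computer algebra.

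\appendices

\section{Proofs Required in Section~\ref{sec:three}}
\label{app:three}

In this appendix, $\theta=\theta_\varphi$.

\subsection{Proof of Theorem~\ref{th:main}}
\label{app:main}

\subsubsection{The vector $\ug$ is a solution}
This step is the substitution already made in~\cite{DOTS}. The first row of~(\ref{eq:three}) is the derivative of~(\ref{eq:H}), and the second is the definition of $g_3$. By~(\ref{eq:F}), the operator $\theta(\theta+2n-2)-4\tau^2$ annihilates $F(\tau^2)=e^{2\tau}v$. Hence, $v$ is annihilated by
\begin{equation}
\label{eq:conj}
(\theta+2\tau)(\theta+2\tau+2n-2)-4\tau^2=\theta^2+[4\tau+2(n-1)]\theta+2(2n-1)\tau ,
\end{equation}
which is the third row.

\subsubsection{The system is stabile for $\psi>0$}
Let $\uy$ be any solution. By taking real and imaginary parts, we may assume that it is real. Put
\begin{equation*}
\nu=n-\tfrac12,\qquad q=\nu y_2+y_3,\qquad E=(\nu y_2)^2+q^2 .
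\end{equation*}
The last two rows of~(\ref{eq:three}) read $\theta y_2=y_3$ and $\theta q=(1-\nu)y_3-4\tau q$. Since $\nu y_2=q-y_3$, we have
\begin{align*}
\theta E&=2\nu(q-y_3)y_3+2(1-\nu)qy_3-8\tau q^2=2qy_3-2\nu y_3^2-8\tau q^2,\\
E&=-2qy_3+y_3^2+2q^2 .
\end{align*}
Adding the two lines gives identity~(\ref{eq:key}):
\begin{equation*}
\frac{\dd}{\dd\varphi}(\varphi E)=-2(n-1)y_3^2-2(4\tau-1)q^2 .
\end{equation*}
Thus, $\varphi E$ is nonincreasing for $\varphi\ge1/(4\psi)$, so $E\to0$. As $\nu>0$, both $y_2$ and $y_3$ tend to zero. Then
\begin{equation}
\label{eq:first}
\frac{\dd y_1}{\dd\varphi}=2\varphi^{2k+1}e^{-\varphi^2+2\varphi\psi}\,y_2
\end{equation}
is integrable on $[1,\infty)$, so $y_1$ has a finite limit. This applies to $\ug$ as well, and $g_1(\infty)>0$ because $g_1=H$ is positive and increasing. Therefore,
\begin{equation*}
\lim_{\varphi\to\infty}\frac{\|\uy\|}{\|\ug\|}=\frac{|y_1(\infty)|}{g_1(\infty)}<\infty .
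\end{equation*}

\subsubsection{The boundary value $\psi=0$}
Now $y_3=c\varphi^{2-2n}$ and $\dd y_2/\dd\varphi=c\varphi^{1-2n}$ for a constant $c$. If $n\ge2$, then $y_2$ and $y_3$ converge, $y_1$ converges by~(\ref{eq:first}), and again $g_1(\infty)>0$. If $n=1$, there is a solution with $y_2=\log\varphi$, whereas $\ug=(H,1,0)^{\sf T}$ is bounded because $H\le k!$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:error}}
\label{app:error}

By~(\ref{eq:three}) and~(\ref{eq:conj}), the vector $\uz=\uz[\uy]$ from~(\ref{eq:z}) satisfies
\begin{equation*}
\theta z_1=2\varphi^{2a}e^{-\varphi^2}z_2,\qquad
\theta z_2=\varphi^{-2m}z_3,\qquad
\theta z_3=4\tau^2\varphi^{2m}z_2 .
\end{equation*}
All coefficients are nonnegative. By Picard iteration, so are all elements of the matrix $\mb{U}$ that maps $\uz(\varphi_0)$ to $\uz(\varphi)$ for $\varphi\ge\varphi_0$. Hence, elementwise,
\begin{equation*}
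\big|\uz[\uy-\ug](\varphi)\big|\le\mb{U}\,\big|\uz[\uy-\ug](\varphi_0)\big|\le\varepsilon\,\mb{U}\,\uz[\ug](\varphi_0)=\varepsilon\,\uz[\ug](\varphi),
\end{equation*}
which is the claim. \hfill$\blacksquare$

\section{Proofs Required in Section~\ref{sec:four}}
\label{app:four}

\subsection{Proof of Theorem~\ref{th:pfaff}}
\label{app:pfaff}

\subsubsection{The two LODEs}
Let $w=\theta_xH=x^ae^{-x}F(x\lambda)$. The operators $\theta_x$ and $\theta_\lambda$ agree on $F(x\lambda)$. Together with~(\ref{eq:F}), this gives
\begin{equation}
\label{eq:w}
Dw=\theta_\lambda w,\qquad Bw=0 .
\end{equation}
Since $D$ commutes with $\theta_\lambda$, we get $[D(D+m)-x\lambda]w=Bw=0$, which is~(\ref{eq:odex}).

From~(\ref{eq:w}) we also get $Lw=(\theta_\lambda+a-x)w=\theta_xw$. Operator $L$ does not involve $x$, and the integrand in~(\ref{eq:H}) is smooth, so we may apply $L$ under the integral sign. As $w(0,\lambda)=0$,
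\begin{equation}
\label{eq:LH}
LH=\int_0^x (Lw)(\xi,\lambda)\,\frac{\dd\xi}{\xi}=\int_0^x\frac{\partial w}{\partial\xi}(\xi,\lambda)\,\dd\xi=w .
\end{equation}
Hence, $BLH=0$. By~(\ref{eq:factor}), this is~(\ref{eq:odel}), whose companion system is~(\ref{eq:Q}).

\subsubsection{The system w.r.t.~$x$}
For any smooth $u$, let $\uf_u=(u,\theta_\lambda u,\theta_\lambda^2u,\theta_\lambda^3u)^{\sf T}$. The definition of $L$ gives
\begin{equation}
\label{eq:rows}
\lambda Lu=\up_0\uf_u,\qquad \lambda\theta_\lambda Lu=(\theta_\lambda-1)\lambda Lu=\up_1\uf_u .
\end{equation}
From $Bw=0$ we have $\theta_\lambda^2w=x\lambda w-m\theta_\lambda w$ and, applying $\theta_\lambda$ once more, $\theta_\lambda^3w=x\lambda(w+\theta_\lambda w)-m\theta_\lambda^2w$. These are the recursions that define $\up_2$ and $\up_3$. With~(\ref{eq:LH}) and~(\ref{eq:rows}), we conclude that $\theta_x\theta_\lambda^jH=\theta_\lambda^jw=\up_j\uf_H/\lambda$ for $j=0,\ldots,3$. This is~(\ref{eq:P}).

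\subsubsection{Integrability}
For any vector $\uf$, put $r_j=\up_j\uf/\lambda$ and $\ue=(f_1,f_2,r_0,r_1)^{\sf T}$. Then $\ue=\mb{T}\uf$, where $\mb{T}$ is triangular, has determinant $\lambda^{-2}$, and does not depend on $x$. If $\uf$ solves~(\ref{eq:P}), then $\theta_x\uf=(r_0,r_1,r_2,r_3)^{\sf T}$, so
\begin{align}
\theta_xr_0&=[a\lambda r_0+(\lambda-m)r_1-r_2]/\lambda=(a-x)r_0+r_1,\label{eq:r0}\\
\theta_xr_1&=[(a\lambda+m)r_1+(\lambda-m+1)r_2-r_3]/\lambda=(a-x)r_1+x\lambda r_0-mr_1 .\label{eq:r1}
\end{align}
If $\uf$ solves~(\ref{eq:Q}), then $\uf=\uf_u$ with $BLu=0$, and $\ue=(u,\theta_\lambda u,Lu,\theta_\lambda Lu)^{\sf T}$ by~(\ref{eq:rows}). Therefore, (\ref{eq:P}) and~(\ref{eq:Q}) become
\begin{equation}
\label{eq:block}
\theta_x\ue=\begin{pmatrix}\mb{0}&\mb{I}\\ \mb{0}&\mb{A}+(a-x)\mb{I}\end{pmatrix}\ue,\qquad
\theta_\lambda\ue=\begin{pmatrix}\mb{C}&\mb{J}\\ \mb{0}&\mb{A}\end{pmatrix}\ue,
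\end{equation}
where $\mb{I}$ is the $2\times2$ identity matrix and
\begin{equation*}
\mb{A}=\begin{pmatrix}0&1\\x\lambda&-m\end{pmatrix},\qquad
\mb{C}=\begin{pmatrix}0&1\\a\lambda&\lambda-m\end{pmatrix},\qquad
\mb{J}=\begin{pmatrix}0&0\\-\lambda&0\end{pmatrix}.
\end{equation*}
The integrability condition is invariant under gauge transformations. For~(\ref{eq:block}), it reduces to $\mb{A}=\mb{C}+\mb{J}[\mb{A}+(a-x)\mb{I}]$ and $\theta_\lambda\mb{A}=\theta_x\mb{A}$, both of which hold by inspection. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:gauge}}
\label{app:gauge}

Relations~(\ref{eq:gauge}) say that $\ue=\big(y_1,\,y_0,\,\rho y_2,\,\rho(\tau y_2+y_3/2)\big)^{\sf T}$, which is an invertible substitution. Since $\theta_\varphi=2\theta_x$, the first two rows of the $x$-system in~(\ref{eq:block}) become $\theta_\varphi y_1=2\rho y_2$ and $\theta_\varphi y_0=\rho(2\tau y_2+y_3)$. Since $\varphi\,\dd\rho/\dd\varphi=2(a-x+\tau)\rho$, equation~(\ref{eq:r0}) becomes $\theta_\varphi y_2=y_3$, and~(\ref{eq:r1}) becomes
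\begin{equation*}
(\theta_\varphi+2\tau+2m)\big(\tau y_2+\tfrac12y_3\big)=2\tau^2y_2 ,
\end{equation*}
i.e., $\theta_\varphi y_3=-2(2m+1)\tau y_2-(4\tau+2m)y_3$. Thus, $(y_1,y_2,y_3)^{\sf T}$ obeys~(\ref{eq:three}). For $\uf=\uf_H$, we have $y_1=H$ and $r_0=w=\rho v$, so $y_2=v$ and $y_3=\theta_\varphi v$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:which}}
\label{app:which}

\subsubsection{The limit $\lambda\to\infty$}
Let $M(\lambda)={}_1F_1(a;n;\lambda)=\sum_{p\ge0}(a)_p\lambda^p/[(n)_p\,p!]$. Comparing coefficients gives $LM=0$. Hence, $M$ solves~(\ref{eq:odel}) and $\uf_M$ solves~(\ref{eq:Q}). From $(a)_p\ge p!$ and $(n)_p\le n^pp!$, we get $M\ge e^{\lambda/n}$.

On the other hand, by~(\ref{eq:H}), the coefficient of $\lambda^p$ in $H$ lies between $0$ and $x^{a+p}/(p!)^2$. For $0\le j\le3$ we have $p^j\le8^p$, so
\begin{equation*}
0<\theta_\lambda^jH\le x^a\sum_{p\ge0}\frac{(8x\lambda)^p}{(p!)^2}\le x^a\Big(\sum_{p\ge0}\frac{(8x\lambda)^{p/2}}{p!}\Big)^2=x^ae^{2\sqrt{8x\lambda}} .
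\end{equation*}
Thus, $M/H\to\infty$ and $\|\uf_M\|/\|\uf_H\|\to\infty$.

\subsubsection{The limit $x\to\infty$}
Let $\uf$ solve~(\ref{eq:P}), and apply Theorem~\ref{th:gauge}. By Theorem~\ref{th:main}, the functions $y_1$, $y_2$, $y_3$ converge. Because $\rho$ decays faster than any power of $\varphi$, the function $y_0$ converges and $r_0,r_1\to0$. Hence, $\ue$ converges, and so does $\uf=\mb{T}^{-1}\ue$, as $\mb{T}$ does not depend on $x$. The first element of $\uf_H$ has a positive limit, so~(\ref{eq:P}) is stabile for $\uf_H$.

Finally, let $u$ solve~(\ref{eq:odex}). Put $r_0=\theta_xu$ and $r_1=Dr_0$, and let $f_2$ be an antiderivative of $r_1/x$. Then $(u,f_2,r_0,r_1)^{\sf T}$ solves the $x$-system in~(\ref{eq:block}), so $u$ converges. Hence, $u/H$ has a finite limit. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{th:general}}
\label{app:general}

Some solution is not $\mathcal{O}(\|\uf\|)$, so $d<N$. Extend the initial values of a basis of $W$ to a basis of $\mathbb{C}^N$, and let $\mb{\Phi}$ be the fundamental matrix with these initial columns. The Gram--Schmidt process gives $\mb{\Phi}=\mb{G}\mb{R}$, with $\mb{G}$ unitary, $\mb{R}$ upper triangular, and both continuously differentiable. Then $\mb{R}$ is a fundamental matrix of the transformed system, whose coefficient matrix $\mb{R}'\mb{R}^{-1}$ is therefore upper triangular.

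The first $d$ columns of $\mb{R}$ span $\mb{G}^{-1}W$ and vanish below row $d$. Their upper parts form a fundamental matrix of the leading block. Since $\mb{G}$ preserves norms, each solution of that block has the same norm as a member of $W$, which is $\mathcal{O}(\|\uf\|)=\mathcal{O}(\|\uh\|)$. \hfill$\blacksquare$

\end{document}
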